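\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Def}{Definition}
\allowdisplaybreaks
\def\A{\mathbf{A}}
\def\D{\mathbf{D}}
\def\E{\mathbf{E}}
\def\Ex{\mathbb{E}}
\def\Pb{\mathbb{P}}
\def\cP{\mathcal{P}}

\title{Worst-Case Covert Bits Through Queues of\\ Given Service Mean and Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study covert timing communication through first-in first-out queues without feedback. The innocent traffic is Poisson with rate $\lambda$, and the receiver and the warden watch separate stable queues whose service times have finite differential entropy. For a receiver with service rate $\mu$, Mukherjee and Ulukus achieved the covert rate $\lambda\log\frac{\mu}{\lambda}$ using a secret key. We show that if the receiver's service distribution is at divergence $\Delta$ from the exponential distribution of the same mean, then a key of sufficient rate guarantees the covert rate
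\[
\lambda\,\frac{\mu-\lambda}{\mu-\lambda e^{-\Delta}}\Big(\log\frac{\mu}{\lambda}+\Delta\Big),
\]
and that no larger function of $(\lambda,\mu,\Delta)$ can be guaranteed, even without covertness. The guarantee follows from a sharp entropy inequality for the $M/G/1$ queue, which strengthens the theorem of Anantharam and Verd\'u that exponential service is the worst. The matching examples are exponential servers with rare long outages. For an exponential receiver, we also find the least key rate that supports the full covert rate, and its exact infimum over wardens of given service mean and entropy.
\end{abstract}

\section{Introduction}
We consider the covert timing channel of Mukherjee and Ulukus \cite{mu16}. Alice sends one stream of packets into two single-server queues. Bob observes the departures from the first, which has service rate $\mu_1$, and the warden Willie observes those from the second, which has service rate $\mu_2$. Alice hides a message for Bob in the arrival times, with the help of a secret key. What Willie sees must look like the response of his queue to Poisson traffic of rate $\lambda<\min(\mu_1,\mu_2)$.

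Let $\Delta_1$ and $\Delta_2$ be the divergences of the two service distributions from the exponential distributions with the same means. We assume throughout that both are finite. The scheme of \cite[Theorem 2]{mu16} achieves a covert rate $R$ with a key rate $R_K$ whenever\footnote{The second condition is printed in \cite{mu16} with $R+R_K$ on the left. The proof there yields the form given here, and our Theorem~\ref{th:key} shows that the printed form does not hold in general.}
\begin{align}
R<\lambda\log\frac{\mu_1}{\lambda},\qquad
R_K>\Big(\lambda\log\frac{\mu_2}{\mu_1}+\lambda\Delta_2\Big)^+, \label{eq:old}
\end{align}
where $x^+=\max(0,x)$. Thus Alice pays in full for Willie's divergence and gains nothing from Bob's. The asymmetry comes from the two bounds of Anantharam and Verd\'u \cite{btq96} on the ordinary capacity $C_0(\lambda)$ of a queue with parameters $(\mu,\Delta)$:
\begin{align}
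\lambda\log\frac{\mu}{\lambda}\;\le\; C_0(\lambda)\;\le\;\lambda\log\frac{\mu}{\lambda}+\lambda\Delta. \label{eq:av}
\end{align}
The lower bound is used for Bob and the upper bound for Willie. We ask how far \eqref{eq:old} can be improved in terms of the same parameters.

The answer is given by the function
\begin{align}
\Phi(\mu,\Delta)=\lambda\,\frac{\mu-\lambda}{\mu-\lambda e^{-\Delta}}\Big(\log\frac{\mu}{\lambda}+\Delta\Big). \label{eq:phi}
\end{align}
We prove that Poisson arrivals carry at least $\Phi(\mu,\Delta)$ nats per second through every queue with parameters $(\mu,\Delta)$. Since Poisson arrivals are also the innocent traffic, the rate $\Phi(\mu_1,\Delta_1)$ is covertly achievable given enough key. We then construct queues with the same parameters whose capacity, over all inputs and with no warden, is arbitrarily close to $\Phi(\mu_1,\Delta_1)$. Hence $\Phi$ is the exact worst-case covert capacity. It is also the best possible replacement for the left side of \eqref{eq:av}.

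The same function limits the savings in key. Suppose that Bob's server is exponential and Alice signals at its capacity $\lambda\log\frac{\mu_1}{\lambda}$. Then every warden with parameters $(\mu_2,\Delta_2)$ forces a key rate of at least $(\Phi(\mu_2,\Delta_2)-\lambda\log\frac{\mu_1}{\lambda})^+$, even for stochastic encoders. This bound is also sharp.

Our main inequality is obtained by counting information in two ways. Let $\pi$ be the conditional probability, given the past departures, that the next packet finds the server idle. Counting forward from the arrivals expresses the information as the mean of a concave function of $\pi$. Counting backward from the departures bounds it below by the mean of a convex function of $\pi$. We know only the mean of $\pi$, and neither count suffices alone. However, a suitable average of the two functions lies above a linear function, and this gives $\Phi$.

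\emph{Related Work:} On Gaussian channels, covert communication obeys a square root law \cite{bash}. Positive rates arise in \cite{mu16} because the innocent traffic is random, as in stealth communication \cite{hou}. Reference \cite{soltani} gives covert schemes for renewal traffic, and \cite{dunn} studies secrecy over parallel queues.

For non-exponential servers, \cite{sv06} gives analytical bounds and a simulation method based on point processes, and \cite{sellke} gives bounds for bounded service times. References \cite{aptel,sahasranand} sharpen the upper bounds on capacity and show that feedback can help. Recent refinements for the exponential server appear in \cite{feng}. To our knowledge, the infimum of the capacity for given mean and entropy has not been determined for any $\Delta>0$.

Several of our tools are borrowed. The change of variables behind the backward count is the queue duality used in discrete time by Prabhakar and Gallager \cite{pg03} to compare arrival and departure entropies; see also \cite{dmo}. Mixtures of an atom at zero and an exponential are the optimal inputs for additive exponential noise \cite{verdu96}, and the hazard rate formula for entropy goes back to \cite{mcfadden}. Rare long service times are a familiar source of extreme behavior in waiting time problems \cite{daley}. Lemma~\ref{lem:clean} is in the spirit of Rolski's theorem that fluctuations in a Poisson arrival rate increase congestion \cite{rolski}. The coding scheme is that of \cite{mu16}.

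\section{System Model}
Alice chooses non-negative inter-arrival times $\A=(A_1,\ldots,A_n)$ without feedback. Both queues are first-in first-out and start empty. Bob's service times $S_k$ are i.i.d.\ with distribution $P_B$, and Willie's service times $T_k$ are i.i.d.\ with distribution $P_W$. They are independent of each other and of Alice's choices. The inter-departure times $\D$ and $\E$ seen by Bob and Willie are
\begin{align}
D_k&=U_k+S_k, & U_k&=\Big(\sum_{i\le k}A_i-\sum_{i<k}D_i\Big)^+,\\
E_k&=V_k+T_k, & V_k&=\Big(\sum_{i\le k}A_i-\sum_{i<k}E_i\Big)^+,
\end{align}
where $U_k$ and $V_k$ are the idling times.

Logarithms are natural, $h$ is differential entropy, $h_b$ is the binary entropy function, and $e_\mu$ is the exponential distribution with mean $1/\mu$. For $0\le\Delta<\infty$, let $\cP(\mu,\Delta)$ be the set of distributions $P$ on $(0,\infty)$ with mean $1/\mu$ and $D(P\|e_\mu)=\Delta$. Given the mean, the last condition says that $h(P)=1-\log\mu-\Delta$. We always assume
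\[
P_B\in\cP(\mu_1,\Delta_1),\quad P_W\in\cP(\mu_2,\Delta_2),\quad \lambda<\min(\mu_1,\mu_2).
\]
Let $Q_n$ be the distribution of $\E$ when the $A_k$ are i.i.d.\ $e_\lambda$. It is not a product distribution in general.

\begin{Def}
A code of length $n$ has a message $W$ and a key $K$, which are independent and uniform on sets of sizes $M_n$ and $L_n$. A possibly stochastic encoder maps $(W,K)$ to $\A$, and a decoder maps $(\D,K)$ to $\hat W$. The pair $(R,R_K)$ is \emph{achievable} at output rate $\lambda$ if some sequence of codes satisfies
\begin{itemize}
\item $\liminf\frac{\lambda}{n}\log M_n\ge R$ and $\limsup\frac{\lambda}{n}\log L_n\le R_K$,
\item the time constraint $\Ex\sum_{k\le n}D_k\le n/\lambda+o(n)$,
\item the reliability constraint $\Pb(\hat W\ne W)\to0$,
\item the covertness constraint $\|P_\E-Q_n\|_1\to0$.
\end{itemize}
\end{Def}

By a diagonal argument, the set of achievable pairs is closed. The \emph{covert capacity} $C(\lambda)$ is the supremum of the rates $R$ achievable with some $R_K$. The \emph{ordinary capacity} $C_0(\lambda)$ is defined in the same way without the covertness constraint.

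Finally, for $P\in\cP(\mu,\Delta)$ with $\mu>\lambda$, let $\bar h(P)$ be the differential entropy rate of the inter-departure times of the stationary $M/G/1$ queue with arrival rate $\lambda$ and service distribution $P$. The \emph{Poisson information rate} of $P$ is
\begin{align}
J(P)=\lambda\big(\bar h(P)-h(P)\big).
\end{align}

\section{Main Results}
We have three theorems. The first concerns a single queue.

\begin{Theo}\label{th:epi}
If $\lambda<\mu$ and $P\in\cP(\mu,\Delta)$, then
\begin{align}
\Phi(\mu,\Delta)\;\le\;J(P)\;\le\;\Phi(\mu,\Delta)+\lambda.
\end{align}
\end{Theo}

The substance of the theorem is the lower bound. To interpret it, let $\mu^*=\mu e^{\Delta}$ be the rate of the exponential server that has the same entropy as $P$. The bound reads
\begin{align}
\frac{J(P)}{1-\lambda/\mu}\;\ge\;\frac{\lambda\log(\mu^*/\lambda)}{1-\lambda/\mu^*}\;=\;\frac{J(e_{\mu^*})}{1-\lambda/\mu^*}.
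\end{align}
Thus, among stable servers of a given service \emph{entropy}, the exponential one passes the least information \emph{per unit of idle time}. This has the form of the entropy power inequality, with the exponential distribution in the role of the Gaussian. The elementary upper bound shows that $\Phi$ is within one nat per packet of $J(P)$ for every $P$.

\begin{Theo}\label{th:rate}
(a) The pair $(R,R_K)$ is achievable if
\begin{align}
0\le R<J(P_B),\qquad R_K>\big(J(P_W)-J(P_B)\big)^+.
\end{align}
(b) Fix $\mu_1>\lambda$, a finite $\Delta_1\ge0$, and any $P_W\in\cP(\mu_2,\Delta_2)$ with $\mu_2>\lambda$. With infima over $P_B\in\cP(\mu_1,\Delta_1)$,
\begin{align}
\inf J(P_B)=\inf C(\lambda)=\inf C_0(\lambda)=\Phi(\mu_1,\Delta_1).
\end{align}
\end{Theo}

The infima are approached by an exponential server of rate close to $\mu^*=\mu_1e^{\Delta_1}$ that occasionally stops for a very long time. The outages bring the mean service time up to $1/\mu_1$ and add almost no entropy. No information passes until the backlog from an outage has cleared. Under Poisson arrivals, a fraction of about $\frac{1-\lambda/\mu_1}{1-\lambda/\mu^*}$ of the packets avoid these backlogs. The main step in the converse is to show that no pattern of bursts and pauses lets Alice do noticeably better.

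\begin{Theo}\label{th:key}
Let $P_B=e_{\mu_1}$ and $P_W\in\cP(\mu_2,\Delta_2)$, with $\lambda<\min(\mu_1,\mu_2)$. The least key rate with which $R=\lambda\log\frac{\mu_1}{\lambda}$ is achievable is
\begin{align}
R_K^{min}=\Big(J(P_W)-\lambda\log\frac{\mu_1}{\lambda}\Big)^+. \label{eq:key}
\end{align}
Consequently,
\begin{align}
\inf_{P_W\in\cP(\mu_2,\Delta_2)}R_K^{min}=\Big(\Phi(\mu_2,\Delta_2)-\lambda\log\frac{\mu_1}{\lambda}\Big)^+. \label{eq:keyinf}
\end{align}
\end{Theo}

By Theorems~\ref{th:epi} and \ref{th:key}, $R_K^{min}=\lambda(1-\lambda/\mu_2)\Delta_2+O(1)$ as $\Delta_2\to\infty$ with $\lambda,\mu_1,\mu_2$ fixed, uniformly over $P_W$. So at full rate the divergence term in \eqref{eq:old} cannot be removed. For large $\Delta_2$, its correct coefficient is smaller by exactly the fraction of time that Willie's server is idle. Theorem~\ref{th:key} makes no claim about the key needed at lower rates.

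For a numerical example, let $\lambda=1$, so that $\Phi(2,2)\approx1.44$. If $(\mu_1,\Delta_1)=(2,2)$, the guaranteed covert rate rises from $\log2\approx0.69$ in \eqref{eq:old} to $1.44$. If instead $P_B=e_4$ and $(\mu_2,\Delta_2)=(2,2)$, then the full rate $\log 4\approx1.39$ needs a positive key rate, although Willie's server is only half as fast as Bob's.

\section{Proofs of Theorems \ref{th:epi}, \ref{th:rate} and \ref{th:key}}
We choose the unit of time so that $\lambda=1$. This changes neither divergences nor differences of entropies. For a service distribution $P\in\cP(\mu,\Delta)$ with density $f$, put $\rho=1/\mu$ and $\theta=\rho e^{-\Delta}$. Then $0<\theta\le\rho<1$, and
\begin{align}
h(f)=1+\log\theta,\qquad \Phi=\frac{1-\rho}{1-\theta}\log\frac1\theta. \label{eq:norm}
\end{align}
We use the maximum entropy bounds $h(X)\le1+\log\Ex X$ for $X\ge0$, and $h(X)\le\log(2e\Ex|X|)$ for real $X$. Since $U_k$ is a function of $(\A,D^{k-1})$, the conditional density of $\D$ given $\A$ is $\prod_kf(S_k)$. Hence $I(\A;\D)=h(\D)-nh(f)$.

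\subsection{Proof of Theorem \ref{th:epi}}
In this subsection the queue is the stationary $M/G/1$ queue, built from the i.i.d.\ sequence $(A_k,S_k)_{k\in\mathbb Z}$ as in \cite{loynes}. The sojourn time $Y_k$ of packet $k$ is a finite function of $(A_j,S_j)_{j\le k}$, and
\[
Y_k=(Y_{k-1}-A_k)^++S_k,\qquad U_k=(A_k-Y_{k-1})^+.
\]
Recall that $\Pb(U_k>0)=1-\rho$ and $\Ex D_k=1$. Write $D^k=(D_1,\ldots,D_k)$ and
\[
\pi_k=\Pb(U_k>0\,|\,D^{k-1}).
\]
Then $\Ex\pi_k=1-\rho$, and $\pi_k<1$ almost surely since $Y_{k-1}>0$.

Let $f_1=f*e_1$ and $g_x=(1-x)f+xf_1$, and define
\[
F(x)=h(g_x)-h(f),\qquad G(x)=-\log(1-x).
\]
The function $F$ is concave on $[0,1]$. The usual bounds on the entropy of a sum and of a mixture give
\begin{align}
&0\le F(1)\le\log\frac{1+\rho}{\theta},\nonumber\\
&xF(1)\le F(x)\le xF(1)+h_b(x). \label{eq:mix}
\end{align}
In particular, $F\ge0$ and $F(0+)=F(0)=0$.

\smallskip
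\noindent\textbf{The forward count:} The variable $A_k$ is exponential and independent of $(Y_{k-1},D^{k-1})$. So, given $D^{k-1}$, the idling time $U_k$ has distribution $e_1$ with probability $\pi_k$ and is zero otherwise. Hence $D_k$ has conditional density $g_{\pi_k}$, and
\begin{align}
h(D^n)-nh(f)=\sum_{k=1}^n\Ex F(\pi_k). \label{eq:fwd}
\end{align}

\noindent\textbf{The backward count:} Let $\zeta_k=Y_{k-1}-A_k$ and $\tilde S_k=\min(Y_{k-1},A_k)=A_k-U_k$. The map $(y,a)\mapsto(y-a,\min(y,a))$ is a bijection from $(0,\infty)^2$ to $\mathbb R\times(0,\infty)$ that preserves Lebesgue measure. It sends $(Y_{k-1},A_k)$ to $(\zeta_k,\tilde S_k)$, and its inverse sends $(\zeta_k,S_k)$ to $(Y_k,D_k)$. Applying the inverse and the map alternately gives a measure-preserving bijection
\[
(\zeta_1,S_1,A_2,S_2,\ldots,A_n,S_n)\mapsto(D^n,\tilde S_2,\ldots,\tilde S_n,Y_n).
\]
Given $Y_0$, the vector on the left has entropy $n+nh(f)$. By the chain rule, and since conditioning reduces entropy,
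\[
n+nh(f)\le h(D^n)+\sum_{k=2}^nh(\tilde S_k|D^{k-1})+h(Y_n-Y_0).
\]
Every term on the right is bounded above. Indeed, $\Ex[\tilde S_k|D^{k-1}]=1-\pi_k$ gives $h(\tilde S_k|D^{k-1})\le1-\Ex G(\pi_k)$. Also, $|Y_n-Y_0|\le\sum_{k=1}^n(A_k+S_k)$ gives $h(Y_n-Y_0)\le\log(4en)$. Therefore
\begin{align}
h(D^n)-nh(f)\ge\sum_{k=2}^n\Ex G(\pi_k)-\log(4n). \label{eq:bwd}
\end{align}

\noindent\textbf{Combining the counts:} We first compare $F$ and $G$ at the single point $x_*=1-\theta$.

\begin{Lem}\label{lem:point}
$F(x_*)\ge G(x_*)=\log\frac1\theta$.
\end{Lem}
\begin{proof}
For a density $p$, write $\bar p(t)=\int_t^\infty p$. Since $\int p\log\bar p=-1$, we have $1-h(p)=\int p\log(p/\bar p)$. Let $g=g_{x_*}$. From $\bar f_1=\bar f+f_1$ we get
\[
g=\theta f+(1-\theta)f_1,\qquad \bar g=\bar f+(1-\theta)f_1.
\]
The second summands agree, so the log-sum inequality gives $g\log(g/\bar g)\le\theta f\log(\theta f/\bar f)$ almost everywhere. Integrating and using \eqref{eq:norm},
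\[
1-h(g)\le\theta\big(\log\theta+1-h(f)\big)=0.
\]
Thus $F(x_*)\ge1-h(f)=\log\frac1\theta$.
\end{proof}

\begin{Lem}\label{lem:line}
There is an $\alpha\in[0,1]$, depending on $f$, such that
\[
\alpha F(x)+(1-\alpha)G(x)\ge\frac{x}{1-\theta}\log\frac1\theta,\qquad 0\le x<1.
\]
\end{Lem}
\begin{proof}
On $(0,1)$ we have $F''(x)=-\int(f_1-f)^2/g_x$. Differentiation under the integral is allowed because the integrand is at most $(f+f_1)/\min(x,1-x)$. Since $G''(x)=(1-x)^{-2}$, the ratio
\[
\kappa(x)=-\frac{F''(x)}{G''(x)}=\int\frac{(1-x)(f_1-f)^2}{f+\frac{x}{1-x}f_1}
\]
is non-increasing in $x$.

Put $\Psi=\alpha F+(1-\alpha)G$ and $\Lambda(x)=x\Psi'(x)-\Psi(x)$. We have $xF'-F\le0$ by concavity and $xG'-G>0$ by strict convexity. So we can choose $\alpha\in[0,1]$ with $\Lambda(x_*)=0$. Moreover $\Lambda(0+)=0$, because $F(2x)-F(x)\le xF'(x)\le F(x)$ for small $x$. Now
\[
\Lambda'(x)=xG''(x)\big(1-\alpha-\alpha\kappa(x)\big),
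\]
and the last factor is non-decreasing. Hence there is an $x_0\in[0,1]$ such that $\Lambda$ is strictly decreasing on $(0,x_0)$ and non-decreasing on $(x_0,1)$. As $\Lambda(0+)=\Lambda(x_*)=0$, we must have $x_0<x_*$. It follows that $\Lambda\le0$ on $(0,x_*]$ and $\Lambda\ge0$ on $[x_*,1)$.

The derivative of $\Psi(x)/x$ is $\Lambda(x)/x^2$, so $\Psi(x)/x$ is smallest at $x_*$. By Lemma~\ref{lem:point}, its value there is at least $\frac{1}{1-\theta}\log\frac1\theta$.
\end{proof}

Add $\alpha$ times \eqref{eq:fwd} to $1-\alpha$ times \eqref{eq:bwd}. Using $F\ge0$, Lemma~\ref{lem:line} and $\Ex\pi_k=1-\rho$, we obtain
\[
h(D^n)-nh(f)\ge(n-1)\Phi-\log(4n).
\]
Dividing by $n$ and letting $n\to\infty$ gives $J(P)\ge\Phi$.

For the upper bound, \eqref{eq:fwd}, Jensen's inequality and \eqref{eq:mix} give
\[
J(P)\le F(1-\rho)\le(1-\rho)\log\frac1\theta+\rho(1-\rho)+\log2.
\]
This is less than $\Phi+1$, which proves Theorem~\ref{th:epi}.

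\subsection{Proof of Theorem \ref{th:rate}(a)}
We need the following stability property of the information density.

\begin{Lem}\label{lem:aep}
Feed an initially empty queue with service distribution $P\in\cP(\mu,\Delta)$, $\mu>1$, by i.i.d.\ $e_1$ inter-arrival times. Let $q_n$ be the density of its output $\D$. Then $-\frac1n\log q_n(\D)\to\bar h(P)$ in probability, and $\frac1n\sum_kD_k\to1$ in $L^1$. Consequently, the information density
\[
i(\A;\D)=\sum_k\log f(S_k)-\log q_n(\D)
\]
satisfies $\frac1ni(\A;\D)\to J(P)$ in probability.
\end{Lem}
\begin{proof}
The stationary inter-departure process is ergodic, being a stationary function of an i.i.d.\ sequence. Its conditional entropies lie between $h(f)$ and $1$. Let $q_n^s$ be its $n$-dimensional density. Barron's theorem \cite{barron} states that for such a process $-\frac1n\log q_n^s(D^n)$ converges almost surely to the entropy rate. By the ergodic theorem, $\frac1n\sum_kD_k\to1$ in $L^1$.

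By memorylessness, the output of the initially empty queue is distributed as the stationary output conditioned on $\{U_1>0\}$. This event has probability $1-\rho>0$, so both limits survive the conditioning, and $q_n\le q_n^s/(1-\rho)$. Also, the set $\{q_n<e^{-n\gamma}q_n^s\}$ has $q_n$-probability at most $e^{-n\gamma}$ for each $\gamma>0$. So $q_n^s$ may be replaced by $q_n$. The last claim follows from the law of large numbers.
\end{proof}

\noindent\textbf{Encoding:} As in \cite{mu16}, choose a dummy rate $R_0\ge0$ with
\[
R+R_0<J(P_B),\qquad R+R_0+R_K>J(P_W).
\]
Take $\lceil e^{nR}\rceil$ messages, $\lceil e^{nR_0}\rceil$ dummy messages and $\lceil e^{nR_K}\rceil$ keys. For each triple, draw an independent codeword with i.i.d.\ $e_1$ entries. Alice picks the dummy message uniformly at random and sends the corresponding codeword.

\smallskip
\noindent\textbf{Decodability:} For $N$ random codewords and any $\gamma$, threshold decoding has mean error probability at most $\Pb(i(\A;\D)\le n\gamma)+Ne^{-n\gamma}$ \cite{shannon57}. Bob knows the key, so for him $N=e^{n(R+R_0)+O(1)}$. By Lemma~\ref{lem:aep}, the bound vanishes when $R+R_0<\gamma<J(P_B)$.

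\smallskip
\noindent\textbf{Covertness:} For $N$ equiprobable random codewords and any $\gamma$, the resolvability bound \cite{hanverdu,hayashi} states that
\[
\Ex\|P_\E-Q_n\|_1\le2\Pb\big(i(\A;\E)>n\gamma\big)+\sqrt{e^{n\gamma}/N}.
\]
Here $N\ge e^{n(R+R_0+R_K)}$. By Lemma~\ref{lem:aep}, the bound vanishes when $J(P_W)<\gamma<R+R_0+R_K$.

Finally, the conditional mean of $\frac1n\sum_kD_k$ given the codebook tends to $1$ in $L^1$. By Markov's inequality, some sequence of codebooks meets the reliability, covertness and time constraints together. This proves part (a).

\subsection{Proof of Theorem \ref{th:rate}(b)}
Theorem~\ref{th:epi} and part (a) give $\Phi\le J(P_B)\le C(\lambda)\le C_0(\lambda)$. It remains to find $P_B$ with $C_0(\lambda)$ close to $\Phi$. By Fano's inequality and $I(W;\D|K)\le I(\A;\D)$, it suffices to bound $\limsup\frac1nI(\A;\D)$ for arbitrary inputs that satisfy
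\begin{align}
\Ex\sum_kD_k\le n+o(n). \label{eq:time}
\end{align}
If $\Delta_1=0$, the bound $h(\D)\le n+o(n)$ does this. So let $\Delta_1>0$, that is, $\theta<\rho$.

\smallskip
\noindent\textbf{The server:} Fix $0<\varepsilon\le\frac14$. For $0<\tau\le\theta$, let $m=\rho-\tau$ and
\[
S_k=S_k'+O_k,\qquad O_k=B_kX_k.
\]
Here $S_k'$ is exponential with mean $\tau$, $B_k$ is Bernoulli with mean $\varepsilon$, $X_k$ is exponential with rate $\nu=\varepsilon/m$, and all are independent. We call $O_k$ an outage. Then $\Ex S_k=\rho$. Conditioning on $O_k$ and on $B_k$, respectively, gives
\[
\log\tau\le h(S_k)-1\le h_b(\varepsilon)+(1-\varepsilon)\log\tau+\varepsilon\log\frac\rho\varepsilon.
\]
By dominated convergence, $h(S_k)$ is continuous in $\tau$. It is at least $1+\log\theta$ at $\tau=\theta$, and it tends to $-\infty$ as $\tau\to0$. We fix $\tau$ so that $h(S_k)=1+\log\theta$. The service distribution then lies in $\cP(\mu_1,\Delta_1)$, and the last display shows that $\tau\to\theta$ as $\varepsilon\to0$.

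\smallskip
\noindent\textbf{Clean packets:} Feed the same arrivals to a reference queue with service times $S_k'$, and let $U_k'$ be its idling times. Let $\Gamma_k$ be the departure time of packet $k$ from Bob's queue minus its departure time from the reference queue. Then $\Gamma_0=0$ and
\begin{align}
U_k=(U_k'-\Gamma_{k-1})^+,\quad \Gamma_k=(\Gamma_{k-1}-U_k')^++O_k. \label{eq:lag}
\end{align}
Call packet $k$ \emph{clean} if $\Gamma_{k-1}\le U_k'$, and let $\chi_k$ be the indicator of this event. Put $c_k=\Ex\chi_k$ and $c=\frac1n\sum_kc_k$.

\begin{Lem}\label{lem:clean}
For all inputs satisfying \eqref{eq:time}, as $n\to\infty$,
\[
c\le\frac{1-\rho}{1-\tau}+\varepsilon+o(1).
\]
\end{Lem}
\begin{proof}
Condition on $\mathbf U'=(U_1',\ldots,U_n')$, which is independent of the outages. Let $t_k=U_1'+\cdots+U_k'$. Consider an auxiliary queue that receives a job of size $X_k$ at the epoch $t_k$ if $B_k=1$. Coinciding epochs are taken in the order of their indices. By \eqref{eq:lag}, its workload just after epoch $k$ is $\Gamma_k$, and it is empty just before epoch $k$ exactly when $\chi_k=1$.

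Let $N$ be the number of jobs in this queue. Write $p_j=\Pb(N=j)$ and $b=1-p_0$, as functions of time and conditionally on $\mathbf U'$. Let $b_k$ be the value of $b$ just before epoch $k$. We follow the entropy $H(N)$ from time $0$ to time $t_n$.

Between epochs, $N$ drops by one at rate $\nu$ while it is positive. Hence, by the log-sum inequality,
\[
\frac{d}{dt}H(N)=\nu\sum_{j\ge1}p_j\log\frac{p_j}{p_{j-1}}\ge\nu b\log b.
\]
At epoch $k$, the entropy increases by
\[
I(B_k;N+B_k)\ge\varepsilon D(P_{N+1}\|P_{N+B_k})\ge\varepsilon\log\frac1{b_k+\varepsilon},
\]
since $N+1$ is always positive and $\Pb(N+B_k>0)\le b_k+\varepsilon$. The entropy starts at $0$ and ends at no more than $\log(n+1)$. Therefore
\begin{align}
\varepsilon\sum_k\log\frac1{b_k+\varepsilon}\le\log(n+1)+\nu\int_0^{t_n}b\log\frac1b\,dt. \label{eq:balance}
\end{align}

Let $y=\Ex[\Gamma_n|\mathbf U']$. The busy time of the auxiliary queue is the work received minus the work left, so $\int_0^{t_n}b\,dt=nm-y$. Put $\beta=m/(1-\tau)$. The tangent bound $b\log\frac1b\le\beta-b(1+\log\beta)$ and the inequality $1+\log\beta\le\beta$ give
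\[
\int_0^{t_n}b\log\frac1b\,dt\le\beta(t_n+y)-nm(1+\log\beta).
\]
Now average over $\mathbf U'$. Since $\sum_kD_k=t_n+\sum_kS_k'+\Gamma_n$, the constraint \eqref{eq:time} yields $\Ex[t_n+y]\le n(1-\tau)+o(n)$. So the right side of \eqref{eq:balance} has mean at most $n\varepsilon\log\frac1\beta+o(n)$. By Jensen's inequality, the left side has mean at least $n\varepsilon\log\frac{1}{1-c+\varepsilon}$. Hence $c\le1-\beta+\varepsilon+o(1)$, and $1-\beta=\frac{1-\rho}{1-\tau}$.
\end{proof}

\noindent\textbf{The information bound:} We have $\chi_1=1$, and $(\chi_k,\chi_{k+1})=(1,0)$ requires $B_k=1$. So the sequence $\chi^n$ changes value at most $2\varepsilon n$ times on average, and $H(\chi^n)\le nh_b(2\varepsilon)$. The vector $\mathbf O$ of outages is independent of $\A$, and $D_k-O_k=U_k+S_k'$. Therefore
\begin{align*}
I(\A;\D)&\le I(\A;\D|\mathbf O)=h(\D|\mathbf O)-nh(S_1')\\
&\le H(\chi^n)+\sum_k\big[h(U_k+S_k'|\chi_k)-h(S_k')\big].
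\end{align*}
The variable $S_k'$ is independent of $(U_k,\chi_k)$, and $U_k=0$ when $\chi_k=0$. By the maximum entropy bound, the $k$th summand is at most $\varphi(c_k,\Ex U_k)$, where
\[
\varphi(c,u)=c\log\Big(1+\frac{u}{c\tau}\Big).
\]
The function $\varphi$ is jointly concave and non-decreasing in each argument. By \eqref{eq:time}, $\frac1n\sum_k\Ex U_k\le1-\rho+o(1)$. With Lemma~\ref{lem:clean}, we get
\begin{align*}
\limsup_n\frac1nI(\A;\D)&\le h_b(2\varepsilon)+\varphi\Big(\frac{1-\rho}{1-\tau}+\varepsilon,\,1-\rho\Big)\\
&\le h_b(2\varepsilon)+\Big(\frac{1-\rho}{1-\tau}+\varepsilon\Big)\log\frac1\tau.
\end{align*}
The right side tends to $\Phi$ as $\varepsilon\to0$. This proves part (b).

\subsection{Proof of Theorem \ref{th:key}}
Now $\rho=1/\mu_1$. By Burke's theorem $J(e_{\mu_1})=\log\frac1\rho$. So the key rate in \eqref{eq:key} is sufficient, by Theorem~\ref{th:rate}(a) and closedness. Also, \eqref{eq:keyinf} follows from \eqref{eq:key} and the formula for $\inf J$ in Theorem~\ref{th:rate}(b).

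For the converse, take any sequence of codes achieving $(\log\frac1\rho,R_K)$, and let $Z=(W,K)$. We show that $Z$ and $o(n)$ further nats locate most arrival times accurately. The encoder's private randomness then cannot replace the key.

\smallskip
\noindent\textbf{Consequences of full rate:} By Fano's inequality, $I(Z;\D)\ge(1-o(1))\log M_n-\log2$. On the other hand, \eqref{eq:time} gives
\begin{align*}
I(Z;\D)+I(\A;\D|Z)&=h(\D)-n(1+\log\rho)\\
&\le n\log\tfrac1\rho-D(P_\D\|e_1^n)+o(n).
\end{align*}
Hence $\log M_n=n\log\frac1\rho+o(n)$, and
\begin{align}
I(\A;\D|Z)=o(n),\qquad D(P_\D\|e_1^n)=o(n). \label{eq:tight}
\end{align}

\noindent\textbf{Locating the arrivals:} Fix $0<\eta<1$. Let $a_k$ and $d_k$ be the arrival time of packet $k$ and its departure time from Bob's queue. For an integer $\ell$ and $k>\ell$, let $\mathcal G_k$ be the event $\{d_{k-\ell}\le a_k\}$. If $\mathcal G_k$ fails, then $D_j=S_j$ for $k-\ell<j\le k$. Summing over these $j$,
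\[
\Pb(\mathcal G_k^c)\le\Pb\Big(\sum_jD_j\le\tfrac{1+\rho}2\ell\Big)+\Pb\Big(\sum_jS_j>\tfrac{1+\rho}2\ell\Big).
\]
Divergence from a product distribution is superadditive over disjoint blocks. So, by \eqref{eq:tight} and Pinsker's inequality, the variational distance between the law of $(D_{k-\ell+1},\ldots,D_k)$ and $e_1^\ell$, averaged over $k$, tends to zero for each fixed $\ell$. By the law of large numbers, we can therefore fix $\ell$ with $\limsup_n\frac1n\sum_{k>\ell}\Pb(\mathcal G_k^c)\le\eta/4$.

Given $\A$, the event $\mathcal G_k$ depends only on $S_1,\ldots,S_{k-\ell}$. On this event, $d_k-a_k\le S_{k-\ell+1}+\cdots+S_k$. Thus
\[
\Pb(d_k-a_k\le\eta\,|\,\A)\ge s\,\Pb(\mathcal G_k|\A),
\]
where $s=\Pb(S_1+\cdots+S_\ell\le\eta)>0$.

Now feed $\A$ to $r$ copies of Bob's queue with fresh independent service times, and call the outputs $\D^{(1)},\ldots,\D^{(r)}$. Let $\hat a_k\ge a_k$ be the earliest of the $r$ departure times of packet $k$. By Markov's inequality applied to $\Pb(\mathcal G_k^c|\A)$,
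\[
\Pb(\hat a_k-a_k>\eta)\le2\Pb(\mathcal G_k^c)+(1-s/2)^r.
\]
We can thus fix $r$, independently of $n$, so that
\begin{align}
\limsup_n\frac1n\sum_k\Pb(\hat a_k-a_k>\eta)\le\eta. \label{eq:locate}
\end{align}
Let $Z'=(Z,\D^{(1)},\ldots,\D^{(r)})$. The copies are conditionally independent given $(\A,Z)$, so \eqref{eq:tight} gives
\begin{align}
I(\A;Z')&\le H(Z)+rI(\A;\D|Z)\nonumber\\
&\le n\log\tfrac1\rho+\log L_n+o(n). \label{eq:k1}
\end{align}

\noindent\textbf{What Willie learns beyond $Z'$:} Estimate Willie's idling time $V_k$ by
\[
\hat V_k=\min\Big\{\eta^{-1/2},\Big(\hat a_k-\sum_{i<k}E_i\Big)^+\Big\}.
\]
This is a function of $(Z',E^{k-1})$, and the error $\xi_k=V_k-\hat V_k$ is independent of $T_k$. Let $\xi$ have the average of the distributions of $\xi_1,\ldots,\xi_n$, and let $T\sim P_W$ be independent of $\xi$. By the chain rule and the concavity of entropy,
\begin{align*}
\frac1nI(\A;\E|Z')&\le\frac1n\sum_kh(T_k+\xi_k)-h(T)\\
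&\le h(T+\xi)-h(T).
\end{align*}
We have $|\xi_k|\le\eta$ unless $\hat a_k-a_k>\eta$ or $V_k>\eta^{-1/2}$. Also $V_k\le A_k$, and $\Ex\sum_kA_k\le n+o(n)$ by \eqref{eq:time}. With \eqref{eq:locate}, it follows that for large $n$
\[
p:=\Pb(|\xi|>\eta)\le3\sqrt\eta,\qquad \Ex|T+\xi|\le4/\sqrt\eta.
\]
Splitting according to whether $|\xi|>\eta$, we obtain
\[
h(T+\xi)\le h_b(p)+(1-p)h_\eta+p\log\frac{8e}{p\sqrt\eta},
\]
where $h_\eta$ is the supremum of $h(T+\xi')$ over all $\xi'$ that are independent of $T$ and take values in $[0,2\eta]$.

For $X\ge0$ we have $h(X)=\Ex X-D(P_X\|e_1)$, and divergence is lower semicontinuous under weak convergence. Hence $h_\eta\to h(T)$ as $\eta\to0$. We conclude that
\begin{align}
\limsup_n\frac1nI(\A;\E|Z')\le\omega(\eta), \label{eq:k2}
\end{align}
where $\omega(\eta)\to0$ as $\eta\to0$.

\smallskip
\noindent\textbf{Covertness:} Let $p_n$ and $q_n$ be the densities of $P_\E$ and $Q_n$. By Lemma~\ref{lem:aep} and the covertness constraint, $-\frac1n\log q_n(\E)\to\bar h(P_W)$ in probability under the code as well. Moreover,
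\[
\Pb\big(p_n(\E)>2q_n(\E)\big)\le\|P_\E-Q_n\|_1\to0.
\]
The information density of $(\A,\E)$ under the code is $\sum_k\log f_W(T_k)-\log p_n(\E)$, where $f_W$ is the density of $P_W$. For every $\gamma>0$, it therefore exceeds $n(J(P_W)-\gamma)$ with probability tending to one. The negative part of any information density has mean at most one. Hence
\begin{align}
I(\A;\E)\ge nJ(P_W)-o(n). \label{eq:k3}
\end{align}

Finally, $I(\A;\E)\le I(\A;Z')+I(\A;\E|Z')$. Inserting \eqref{eq:k1}, \eqref{eq:k2} and \eqref{eq:k3} gives $R_K\ge J(P_W)-\log\frac1\rho-\omega(\eta)$. Letting $\eta\to0$ proves Theorem~\ref{th:key}.

\section{Conclusions}
For stable first-in first-out queues with finite service entropy and no feedback, we determined the largest covert rate that can be guaranteed, given enough key, from the mean and entropy of the receiver's service time. It equals $\Phi(\mu_1,\Delta_1)$. Poisson codebooks achieve it for every such server, and exponential servers with rare long outages show that no other input can guarantee more. In the worst case, therefore, covertness costs no rate. For an exponential receiver at full rate, the same function gives the sharp lower bound on the key rate. Our results do not determine the whole region of pairs $(R,R_K)$, or the largest value of $J(P)$ over $\cP(\mu,\Delta)$, which Theorem~\ref{th:epi} locates only to within one nat per packet.

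\end{document}
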